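\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{What Online Proportional Response Converges To:\\ Stationary Equilibria of Stochastic Fisher Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Problem Definition:} Under the online proportional response of Yang, Lee, Chen and Lin, each buyer splits her budget in proportion to the current value of the shares she received in the previous period. The rule reacts to every shock with full strength and does not average the noise out. We ask where it takes the market.
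\textbf{Methodology/results:} For every bounded stationary ergodic input whose geometric-mean values have no ties, the dynamics converges from every positive start to a unique \emph{stationary equilibrium}. This is a random process, determined by past values, that trades on a fixed forest. Its mean bids form an equilibrium of the geometric-mean market with inflated supplies. It coincides with the static equilibrium exactly when each buyer's shocks are common to all the items she buys there, which corrects earlier convergence claims. With ties, the law of large numbers can fail even for i.i.d.\ input. We identify the limit law of time averages as a functional of Brownian motion. For two symmetric buyers and two items it is the arcsine law. The proofs rest on a bound valid for adversarial values: a one-period budget shock has a bounded total effect on all later allocations.
\textbf{Managerial implications:} Without ties, long-run averages are predictable but biased. In geometric mean, every item sells for at most its equilibrium price. A buyer with steady values loses nothing in the long run from the volatility of the others, whereas a volatile buyer can lose part of her bundle permanently.
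\end{abstract}

\section{Introduction}
In a linear Fisher market, $N$ buyers spend fixed budgets on $M$ divisible items. Its equilibrium solves a convex program \cite{EG}, and the buyers can reach it without revealing their values by \emph{proportional response}: each buyer repeatedly bids in proportion to the utility that each item gave her \cite{Zhang,BDX}.

Yang, Lee, Chen and Lin \cite{YLCL} carry this rule over to markets, such as those for advertising slots or computing capacity, in which the same items are restocked every period and their values fluctuate. They show that their \emph{online proportional response} is online mirror descent with step-size one, and they measure it against the equilibrium of one static market.

With step-size one, however, there is no reason for the market to come to rest. A lone buyer sets prices proportional to her current values. With several buyers, every shock is multiplied into the allocation and carried forward. This raises a question that comes before any regret bound.
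\begin{quote}
\emph{Does online proportional response have an equilibrium of its own, and how does it differ from the market equilibrium?}
\end{quote}
There are three obstacles to an answer.
\begin{enumerate}
\item Every allocation that gives each item to a single buyer is fixed under all shocks. The dynamics therefore has many invariant laws, and early luck might decide among them.
\item The dynamics approaches the boundary of the state space, where the usual contraction estimates degenerate.
\item The convex programs that govern the static dynamics do not describe the limit.
\end{enumerate}

\subsection{Main Contributions}
\textbf{Two guarantees for arbitrary values.} The total effect of a temporary budget change on all later allocations is at most proportional to its size (Theorem~\ref{thm:response}). In addition, each single price and each single buyer satisfies a one-sided comparison with the static equilibrium, with an error governed by the partial sums of the shocks (Theorem~\ref{thm:onesided}).

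\medskip\noindent\textbf{A unique, globally attracting stationary equilibrium.} Our main result (Theorem~\ref{thm:main}) gives existence, uniqueness and last-iterate convergence for all bounded stationary ergodic inputs without ties. It needs no independence, mixing or small noise. Theorem~\ref{thm:structure} describes the limit and determines exactly when it is the static equilibrium.

\medskip\noindent\textbf{A limit law for arbitrary ties.} When the shocks satisfy a nondegenerate functional central limit theorem, time averages converge in law for every pattern of ties (Theorem~\ref{thm:ties}). The market moves among finitely many stationary equilibria, selected by a Brownian motion.

\subsection{Related Work}
\paragraph{Proportional response in changing markets.}
The closest work is \cite{YLCL}. We use its pathwise bound on the realized Shmyrev objective. It also asserts that, under i.i.d.\ input, prices converge to the static equilibrium and every buyer has regret $\bigO(\sqrt T)$. Section~\ref{sec:bias} shows that these assertions fail in general and explains why. Cheung, Hoefer and Nakhe \cite{CHN} bound the tracking error of proportional response for drifting CES utilities with exponents strictly between zero and one. Their argument uses a geometric convergence rate that linear utilities lack, and it bounds a distance without identifying a limit. Convergence in static markets is known for much larger classes of utilities \cite{CCT18,CCT25}, and for asynchronous updates in generic linear markets \cite{KLN}. The online dynamics of \cite{GKP} averages over the past and does reach a static equilibrium.

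\paragraph{Matrix scaling.}
Online proportional response is Sinkhorn's iteration with a kernel that is multiplied entrywise by the values in every period. For constant values this is the linear annealing schedule analyzed by Chizat \cite{Chizat}. It is classical that Sinkhorn's map is order preserving and nonexpansive; see \cite{Peyre}. Mensch and Peyr\'e \cite{MP} obtain a stationary law for a randomized Sinkhorn iteration from contraction. Here the cross-ratios of the kernel grow without bound, and Theorem~\ref{thm:response} takes the place of contraction.

\paragraph{Averaging systems.}
Hendrickx and Tsitsiklis \cite{HT} show that continuous-time averaging with comparable mutual influences has finite total weighted disagreement. See also Chazelle's $s$-energy \cite{Chazelle}. Lemma~\ref{lem:avg} is a quantitative discrete-time version of their statement and uses their idea of a weighted sum of sorted coordinates. Our step is to recognize such a system in the linearized market.

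\paragraph{Selection in random environments.}
Our equilibrium condition is modeled on the invasion rates of stochastic population dynamics \cite{SBA}. That noise shifts the outcome of replicator dynamics is known from \cite{FH,HI}. The construction of stationary solutions by starting in the remote past is standard \cite{DF}.

\subsection{Notations}
Buyers are indexed by $i,k\in\mathcal N$ and items by $j,l\in\mathcal M$. We write $\|\cdot\|$ for the largest absolute entry and $\|\cdot\|_1$ for the sum of absolute entries. Logarithms, exponentials and products of $N\times M$ matrices are entrywise.

A \emph{graph} is a subset of $\mathcal N\times\mathcal M$ that meets every buyer and every item. A \emph{forest} is a graph without cycles. The \emph{cycle sum} of a matrix along a simple cycle is the sum of its entries on the cycle with alternating signs. A matrix is \emph{tie-free} if none of its cycle sums is zero. This excludes finitely many hyperplanes. For $a\in\R^N$ and a nonnegative matrix $z$ with no zero column, the \emph{tilt} of $z$ by $a$ is
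\[
(a\star z)_{ij}=\frac{e^{a_i}z_{ij}}{\sum_k e^{a_k}z_{kj}} .
\]

\section{Preliminaries}
\subsection{Static Linear Fisher Markets}
Each item has unit supply. The budgets $B_i>0$ sum to one, and $\underline B=\min_iB_i$. An \emph{allocation} is a nonnegative $N\times M$ matrix with unit column sums and no zero row. Given values $\hat v$, an allocation $x^*$ and prices $p^*$ form an equilibrium exactly when, with $u_i^*=\sum_j\hat v_{ij}x^*_{ij}$ and $\beta_i^*=B_i/u_i^*$,
\begin{equation}\label{eq:static}
\hat v_{ij}\beta_i^*\le p_j^*\quad\text{for all }i,j,\qquad\text{with equality if }x_{ij}^*>0 .
\end{equation}
An equilibrium exists whenever the support of $\hat v$ is a graph. Its prices are unique and positive, and they sum to one \cite{EG}. We write $b^*_{ij}=p_j^*x^*_{ij}$ and $\underline p=\min_jp_j^*$.

\subsection{Online Proportional Response}
The values satisfy $0<\underline v\le v_{ij,t}\le\overline v$, and $\rho=\overline v/\underline v$. Given $x_{t-1}$, period $t$ consists of
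\begin{equation}\label{eq:opr}
w_{i,t}=\sum_jv_{ij,t}x_{ij,t-1},\quad \beta_{i,t}=\frac{B_i}{w_{i,t}},\quad b_{ij,t}=\beta_{i,t}v_{ij,t}x_{ij,t-1},\quad p_{j,t}=\sum_ib_{ij,t},\quad x_{ij,t}=\frac{b_{ij,t}}{p_{j,t}} .
\end{equation}
Thus $w_{i,t}$ is the current value of the shares that buyer $i$ last received. Her realized utility is $u_{i,t}=\sum_jv_{ij,t}x_{ij,t}$. We write $x_t=\T_tx_{t-1}$ and call such a sequence a \emph{trajectory}. Its support never changes. From \eqref{eq:opr},
\begin{equation}\label{eq:product}
x_{ij,t}=x_{ij,0}\prod_{\tau=1}^t\frac{v_{ij,\tau}\beta_{i,\tau}}{p_{j,\tau}},\qquad\text{so that}\quad x_t=y_t\star K_t,\quad y_t=\sum_{\tau=1}^t\log\beta_\tau,\quad K_t=x_0\prod_{\tau=1}^tv_\tau .
\end{equation}

Let $\X$ be the compact convex set of allocations with $\sum_jx_{ij}\ge B_i$ for all $i$. Prices are at most one, so $x_t\in\X$ for $t\ge1$. If $x_{t-1}\in\X$, then
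\begin{equation}\label{eq:bounds}
\underline v\,\underline B\le w_{i,t}\le M\overline v,\qquad \underline B/(\rho M)\le p_{j,t}\le1 .
\end{equation}
Consequently $\log\beta_t$, $\log p_t$, $b_t$, $x_t$ and $u_t$ are bounded Lipschitz functions of $(v_t,x_{t-1})\in[\underline v,\overline v]^{N\times M}\times\X$. Convergence statements for allocations therefore transfer to all these quantities. The letter $C$ denotes constants that depend only on $N,M,\underline B,\underline v,\overline v$.

\section{Arbitrary Input}\label{sec:arbitrary}
The results of this section hold for every sequence of values. Their proofs are in Appendix~\ref{app:arbitrary}. Multiplying each budget $B_i$ by $e^{a_{i,t}}$ in period $t$ tilts that period's allocation by $a_t$. The first theorem bounds the consequences.

\begin{theorem}[Bounded total response]\label{thm:response}
Let $(x_t)$ be a trajectory. Let $\tilde x_0=a_0\star x_0$ and $\tilde x_t=a_t\star\T_t\tilde x_{t-1}$ for $t\ge1$. Then, for all $T$,
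\[
\sum_{t=0}^T\|\tilde x_t-x_t\|_1\le C\sum_{t=0}^T\|a_t\| .
\]
Moreover $\tilde x_t=\tilde y_t\star K_t$ with $\tilde y_t=\sum_{\tau=0}^ta_\tau+\sum_{\tau=1}^t\log\tilde\beta_\tau$, and $\|\tilde y_T-y_T\|\le\sum_{t=0}^T\|a_t\|$.
\end{theorem}

The last inequality is the familiar nonexpansiveness, which says that a perturbation does not grow. The first says that its effect on allocations is summable. It holds uniformly up to the boundary of $\X$, where the effect may be delayed for arbitrarily long.

For the second theorem, fix any positive reference matrix $\hat v$ with equilibrium \eqref{eq:static}, and put
\[
\varepsilon_t=\log v_t-\log\hat v,\qquad S_t=\sum_{\tau=1}^t\varepsilon_\tau,\qquad D_T=\max_{t\le T}\|S_t\| .
\]

\begin{theorem}[One-sided comparison]\label{thm:onesided}
Let $x_{ij,0}=1/N$ and $R_T=(2D_T+2\log(NT)+1)/\underline p$. For every item $j$ and every buyer $i$,
\[
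\sum_{t=1}^T\log\frac{p_{j,t}}{p_j^*}\le R_T,\qquad\sum_{t=1}^T\log\frac{u_i^*}{w_{i,t}}\le R_T .
\]
If buyer $i$ is \emph{steady}, that is, $v_{ij,t}=\hat v_{ij}$ for all $j$ and $t$, then $\sum_{t=0}^{T-1}(u_i^*-u_{i,t})\le u_i^*R_T$.
\end{theorem}

When $\hat v$ is the geometric mean of the values, $\E D_T=\bigO(\sqrt T)$ for i.i.d.\ input and $D_T=\bigO(1)$ for a periodic sequence. Corrupting $n$ periods adds at most $n\log\rho$ to $D_T$.

\section{Stationary Input}\label{sec:stationary}
\begin{assumption}\label{as:ergodic}
The input $(v_t)_{t\in\mathbb Z}$ is stationary and ergodic.
\end{assumption}
This covers i.i.d.\ input, stationary irreducible finite Markov chains, and periodic sequences with a uniformly random phase. From now on, $\mu=\E\log v_0$ and $\hat v=e^\mu$. The static equilibrium for $\hat v$ is the benchmark of \cite{YLCL}, since $b^*$ minimizes the expected Shmyrev objective
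\[
\Phi(b)=-\sum_{i,j}b_{ij}\mu_{ij}+\sum_jp_j\log p_j,\qquad p_j=\sum_ib_{ij},
\]
over bids with row sums $B_i$. The proofs for this section are in Appendix~\ref{app:stationary}.

\subsection{The Stationary Equilibrium}
A \emph{stationary trajectory} is a trajectory $(x_t^\circ)_{t\in\mathbb Z}$ in $\X$ such that $(v_t,x_t^\circ)$ is stationary and ergodic. Its support is a deterministic graph. Define
\[
\hat\beta_i=\exp\E\log\beta^\circ_{i,0},\qquad\hat p_j=\exp\E\log p^\circ_{j,0},\qquad r_{ij}=\log\frac{\hat v_{ij}\hat\beta_i}{\hat p_j}.
\]
By \eqref{eq:product}, $r_{ij}$ is the rate at which a negligible share of item $j$ would grow in the hands of buyer $i$. Call $(i,j)$ \emph{tight} if $r_{ij}=0$. Every pair in the support is tight. Indeed, $t^{-1}\log(x^\circ_{ij,t}/x^\circ_{ij,0})$ tends to $r_{ij}$ by the ergodic theorem, and to zero in probability by stationarity.

\begin{definition}[Stationary equilibrium]
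A stationary trajectory is a \emph{stationary equilibrium on a graph $H$} if its support lies in $H$ and $r_{ij}\le0$ on $H$. When $H=\mathcal N\times\mathcal M$, we call it a \emph{stationary equilibrium}.
\end{definition}

For constant values and a constant trajectory, this is condition \eqref{eq:static}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:ergodic} holds and that $\mu$ is tie-free.
\begin{enumerate}
\item[(i)] There is an almost surely unique stationary equilibrium $(x_t^\circ)$. It is a function of the current and past values, and its tight pairs form a forest.
\item[(ii)] From every positive initial allocation,
\[
\E\|x_t-x_t^\circ\|_1\to0\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\|x_t-x_t^\circ\|_1\to0\quad\text{almost surely}.
\]
Almost surely, the bids on pairs that are not tight decay exponentially.
\item[(iii)] If every tight pair is in the support, then also $\sum_t\|x_t-x_t^\circ\|_1<\infty$ almost surely.
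\item[(iv)] $\E\|x_0^\circ-x^*\|_1\le C\,\E\|\varepsilon_0\|$.
\end{enumerate}
\end{theorem}

In particular, prices and utilities converge in law, and their time averages converge almost surely to constants that do not depend on the initial bids.

\subsection{Comparison with the Market Equilibrium}\label{sec:bias}
When $\mu$ is tie-free, the equalities in \eqref{eq:static} form a forest, so $x^*$ is unique. Let
\[
\sigma=\operatorname{ess\,sup}\|\varepsilon_0\|,\qquad \nu^2=\max\bigl\{\E(\varepsilon_{ij,0}-\varepsilon_{il,0})^2:\ x^*_{ij}>0,\ x^*_{il}>0\bigr\}.
\]
The quantity $\nu$ measures the noise within equilibrium bundles.

\begin{theorem}\label{thm:structure}
Under the conditions of Theorem~\ref{thm:main}, the following hold from every positive start.
\begin{enumerate}
\item[(i)] The mean bids $\E b_0^\circ$ and the prices $\hat p$ form an equilibrium of the static market with values $\hat v$ in which item $j$ has supply $\E p^\circ_{j,0}/\hat p_j\ge1$. For all $i$ and $j$,
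\[
\hat p_j\le p_j^*,\qquad \exp\E\log w^\circ_{i,0}\ge u_i^* .
\]
\item[(ii)] Almost surely and in mean, $\frac1T\sum_{t=1}^T(\Phi(b_t)-\Phi(b^*))$ converges to a constant $\kappa$ with
\[
c\,\nu^2\le\kappa\le C\sigma^2 .
\]
Here $c>0$ depends only on $\hat v$, the budgets, $\underline v$ and $\overline v$.
\item[(iii)] The prices converge in probability if and only if $\nu=0$. In that case $x_t^\circ=x^*$.
\end{enumerate}
\end{theorem}

If $M>N$, some buyer buys two items. Prices then fail to converge whenever the entries of $\varepsilon_0$ are independent and nonconstant.

\medskip\noindent\textbf{Remark.} Let $\varphi(b,\varepsilon)=\Phi(b)-\langle\varepsilon,b\rangle$. Proposition E.1 of \cite{YLCL} proves the pathwise bound
\begin{equation}\label{eq:source}
\sum_{t=2}^T\bigl(\varphi(b_t,\varepsilon_t)-\varphi(b^*,\varepsilon_t)\bigr)\le\sum_{i,j}b^*_{ij}\log\frac{b^*_{ij}}{b_{ij,1}} .
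\end{equation}
The convergence and individual regret statements in Section 4 of that paper use the further identity $\E\varphi(b_t,\varepsilon_t)=\E\Phi(b_t)$. This identity fails because $b_t$ is chosen after $\varepsilon_t$ is seen. By Theorem~\ref{thm:structure}(ii), the regret in $\Phi$ is linear whenever $\nu>0$. The $\bigO(\sqrt T)$ individual regret survives for steady buyers, by Theorem~\ref{thm:onesided}. The next example shows that it can fail for the others.

\begin{example}[A volatile buyer loses]
Let $B_1=B_2=\frac12$. In each period, buyer 1 has values $(3,\frac13,1)$ or $(\frac13,3,1)$ according to an independent fair coin. Buyer 2 always has values $(\frac15,\frac25,1)$. Then $\mu$ is tie-free, $p^*=(\frac14,\frac14,\frac12)$, and $x^*$ gives items 1 and 2 to buyer 1 and item 3 to buyer 2.

The constant trajectory $x^*$ is stationary, with $\hat p_2=\frac3{20}<\frac15=\hat v_{22}\hat\beta_2$. So it is not the stationary equilibrium. In the stationary equilibrium, Theorem~\ref{thm:structure}(i) gives $\hat\beta_1\le\frac14$, while $w^\circ_{2,t}\le\frac85$ gives $\hat p_3\ge\hat\beta_2\ge\frac5{16}$. Thus $(1,3)$ is not tight. Buyer 1 receives none of item 3 and loses part of her equilibrium bundle to buyer 2. Her regret $\sum_{t\le T}\E\sum_jv_{1j,t}(x^*_{1j}-x_{1j,t})$ therefore grows linearly.
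\end{example}

\section{Input with Ties}\label{sec:ties}
Ties arise as soon as two buyers have the same value distribution and there are two items. By \eqref{eq:product}, each cycle sum of $\log x_t$ equals the corresponding cycle sum of $\log x_0+t\mu+S_t$. On a tied cycle the drift vanishes, and the accumulated shocks decide the direction of trade. We now allow any $\mu$. The proofs are in Appendix~\ref{app:ties}.

\begin{assumption}\label{as:fclt}
The process $(T^{-1/2}S_{\lfloor sT\rfloor})_{s\in[0,1]}$ converges in law to a centered Brownian motion $W$ in $\R^{N\times M}$, and every cycle sum of $W_1$ has positive variance.
\end{assumption}

By Donsker's theorem, this holds for i.i.d.\ input when $\varepsilon_0$ has a nonsingular covariance.

A \emph{chamber} is a class of tie-free matrices whose cycle sums have the same signs. For $\eta\in\R^N$, put
\[
H(\eta)=\{(i,j):\ \mu_{ij}+\eta_i=\max_k(\mu_{kj}+\eta_k)\}.
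\]
Call $\eta$ \emph{admissible} if $H(\eta)$ meets every buyer. A matrix $A$ \emph{selects} a forest $G$ in a graph $H\supseteq G$ if, for some $\alpha\in\R^N$ and $\gamma\in\R^M$, the quantity $A_{ij}+\alpha_i-\gamma_j$ is zero on $G$ and negative on $H\setminus G$.

\begin{lemma}\label{lem:select}
Under Assumption~\ref{as:ergodic}, for every admissible $\eta$ and every chamber there is a stationary equilibrium on $H(\eta)$ that is a function of the input and whose support is a forest selected in $H(\eta)$ by every matrix of the chamber.
\end{lemma}

Fix any such equilibrium for each of the finitely many pairs of a graph $H=H(\eta)$ and a chamber. Denote it by $x^{H,A}$ for $A$ in that chamber. For a Lipschitz, possibly vector-valued function $f$ on $[\underline v,\overline v]^{N\times M}\times\X$, define
\[
\lambda(H,A)=\E\log\beta_1^{H,A},\qquad\bar f(H,A)=\E f(v_1,x_0^{H,A}).
\]

\begin{theorem}\label{thm:ties}
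Suppose that Assumptions~\ref{as:ergodic} and~\ref{as:fclt} hold. For almost every $W$ there is exactly one Lipschitz path $Y:[0,1]\to\R^N$ such that $Y(0)=0$, the vector $Y(s)/s$ is admissible for $s>0$, and
\begin{equation}\label{eq:ode}
Y'(s)=\lambda\bigl(H(Y(s)/s),W_s\bigr)\quad\text{for almost every }s .
\end{equation}
From every positive initial allocation,
\[
\frac1T\sum_{t=2}^Tf(v_t,x_{t-1})\ \longrightarrow\ \int_0^1\bar f\bigl(H(Y(s)/s),W_s\bigr)\,ds\qquad\text{in law}.
\]
\end{theorem}

If all buyers have the same geometric-mean values, then $H(\eta)=\mathcal N\times\mathcal M$ for every admissible $\eta$. The limit is then a weighted sum of the times that $W$ spends in the chambers. In the following case the weights are explicit.

\begin{corollary}[Arcsine law]\label{cor:arcsine}
Suppose in addition that $\mu=0$, $M=N$ and the budgets are equal. Let $\Pi(A)$ be the permutation matrix of the maximum-weight perfect matching for the weights $A$. Then $\frac1T\sum_{t\le T}x_t\to\int_0^1\Pi(W_s)\,ds$ in law. For $N=2$ and $0\le z\le1$,
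\[
\mathbb P\Bigl(\frac1T\sum_{t=1}^Tx_{11,t}\le z\Bigr)\longrightarrow\frac2\pi\arcsin\sqrt z .
\]
\end{corollary}

For two statistically identical buyers, the limiting density of the average share of an item is thus smallest at the even split.

\section{Conclusions and Future Works}
Online proportional response has its own equilibrium. It is defined by the market equilibrium inequalities, with values, multipliers and prices replaced by their geometric means along a stationary trajectory. Without ties this equilibrium is unique and attracts every positive start. With ties, accumulated shocks choose among finitely many stationary equilibria, and the choice can remain visible in time averages.

Two quantitative questions remain open here. Our constant in Theorem~\ref{thm:response} is exponential in $N$, and we do not know whether this is necessary. We also give no rate in Theorem~\ref{thm:main}(ii) when some tight pair carries no trade.

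\appendix
\section{Proofs in Section~\ref{sec:arbitrary}}\label{app:arbitrary}
The appendices use three auxiliary lemmas, which are proved independently in Appendix~\ref{app:supp}.

\subsection{Proof of Theorem~\ref{thm:response}}
The formula for $\tilde x_t$ follows as in \eqref{eq:product}. The sequence that uses only the tilts $a_0,\dots,a_{t-1}$ and the one that uses only $a_0,\dots,a_t$ agree before period $t$. From period $t$ on, they are trajectories whose starting points differ by one tilt. By the triangle inequality, it suffices to treat a single tilt $a$ at time zero.

For $\theta\in[0,1]$, consider the trajectory $x_t(\theta)=y_t(\theta)\star K_t$ with $y_0(\theta)=\theta a$. Put $\xi_t=\partial_\theta y_t$, so that $\xi_0=a$. Suppressing $\theta$, we have
\[
\partial_\theta x_{ij,t}=x_{ij,t}\sum_kx_{kj,t}(\xi_{i,t}-\xi_{k,t}).
\]
Differentiating $y_{i,t+1}=y_{i,t}+\log B_i-\log w_{i,t+1}$ gives
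\[
\xi_{t+1}=P_t\xi_t,\qquad P_{ik,t}=\frac1{w_{i,t+1}}\sum_jv_{ij,t+1}x_{ij,t}x_{kj,t}.
\]
The matrix $P_t$ is row-stochastic, so $\|\xi_t\|\le\|a\|$. Integration over $\theta$ proves the bound on $\tilde y_T-y_T$.

Let $Q_{ik,t}=\sum_jx_{ij,t}x_{kj,t}$, which is symmetric. For $t\ge1$, the bounds \eqref{eq:bounds} and the Cauchy--Schwarz inequality give
\[
\frac{Q_{ik,t}}{\rho M}\le P_{ik,t}\le\frac{\rho\,Q_{ik,t}}{\underline B},\qquad P_{ii,t}\ge\frac{w_{i,t+1}}{\sum_jv_{ij,t+1}}\ge\frac{\underline B}{\rho M}.
\]
Hence Lemma~\ref{lem:avg} applies with $\Lambda=\rho^2M/\underline B$ and $\delta=\underline B/(\rho M)$. We obtain
\[
\sum_{t\ge0}\|\partial_\theta x_t\|_1\le\sum_{t\ge0}\sum_{i,k}Q_{ik,t}|\xi_{i,t}-\xi_{k,t}|\le\Bigl(2M+2\rho M\bigl(4\rho^3M^2/\underline B^2\bigr)^N\Bigr)\|a\|,
\]
where the term $2M$ accounts for $t=0$. Integration over $\theta$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:onesided}}
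Put $a_{i,t}=\sum_{\tau=1}^t\log(\beta_{i,\tau}/\beta_i^*)$, $c_{j,t}=\sum_{\tau=1}^t\log(p_{j,\tau}/p_j^*)$ and $r^*_{ij}=\log(\hat v_{ij}\beta_i^*/p_j^*)\le0$. By \eqref{eq:product},
\begin{equation}\label{eq:xform}
x_{ij,t}=N^{-1}\exp\bigl(S_{ij,t}+tr^*_{ij}+a_{i,t}-c_{j,t}\bigr).
\end{equation}
Write $p(J)=\sum_{j\in J}p_j$. Set $\Gamma=(D_T+\frac12\log(NT))/\underline p$ and
\[
V_t=\max_{J\subseteq\mathcal M}\Bigl\{\sum_{j\in J}p_j^*c_{j,t}-\Gamma\,p^*(J)\bigl(1-p^*(J)\bigr)\Bigr\},\qquad V_0=0 .
\]
Let $J$ attain the maximum at a time $1\le t\le T$. For $j\in J$ and $l\notin J$, comparison with $J\setminus\{j\}$ and $J\cup\{l\}$ yields
\[
c_{j,t}\ge\Gamma\bigl(1-2p^*(J)+p_j^*\bigr),\qquad c_{l,t}\le\Gamma\bigl(1-2p^*(J)-p_l^*\bigr).
\]
Thus $c_{j,t}-c_{l,t}\ge2D_T+\log(NT)$.

Suppose that $x^*_{il}>0$ for some $l\notin J$. Then $r^*_{il}=0$, and \eqref{eq:xform} gives $x_{ij,t}\le x_{ij,t}/x_{il,t}\le1/(NT)$ for all $j\in J$. All such buyers together spend at most $1/T$ on $J$. The remaining buyers spend their entire budgets in $J$ at equilibrium, so their budgets total at most $p^*(J)$. Therefore
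\[
V_t-V_{t-1}\le\sum_{j\in J}p_j^*\log\frac{p_{j,t}}{p_j^*}\le p_t(J)-p^*(J)\le\frac1T .
\]
It follows that $V_T\le1$. Taking $J=\{j\}$ gives $c_{j,T}\le\Gamma+1/\underline p\le R_T$.

For a buyer $i$, choose $j$ with $x^*_{ij}>0$. Since $x_{ij,T}\le1$, equation \eqref{eq:xform} gives
\[
\sum_{t=1}^T\log(u_i^*/w_{i,t})=a_{i,T}\le c_{j,T}+D_T+\log N\le R_T .
\]
For a steady buyer, $w_{i,t}=u_{i,t-1}$, and the last claim follows from $1-z\le-\log z$. \qed

\section{Proofs in Section~\ref{sec:stationary}}\label{app:stationary}
We first solve the problem when trade is confined to a forest. We then find the correct forest by switching the noise on continuously.

\subsection{Trade on a Forest}
\begin{proposition}\label{prop:forest}
Let Assumption~\ref{as:ergodic} hold and let $F$ be a forest. Fix $\bar x_0\in\X$ with support $F$, and let $(\bar x_t)$ be its trajectory.
\begin{enumerate}
\item[(a)] There is a unique stationary equilibrium $x^F$ on $F$. It is a function of the current and past values.
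\item[(b)] $\E\|\bar x_t-x_t^F\|_1\to0$, and $\frac1T\sum_{t\le T}\|\bar x_t-x_t^F\|_1\to0$ almost surely.
\item[(c)] For jointly stationary ergodic inputs $v,v'$, we have $\E\|x_0^F(v)-x_0^F(v')\|_1\le C\,\E\|\log v_0-\log v_0'\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Such an $\bar x_0$ exists, since one update maps any allocation into $\X$ and preserves its support.

\emph{Construction.} Let $x^{[n]}$ be the trajectory that starts from $\bar x_0$ at time $n$. By \eqref{eq:bounds}, one update changes the logarithm of each positive entry by at most $C$. By Lemma~\ref{lem:gauge}, $x_0^{[-1]}$ is then a tilt of $\bar x_0$ of size at most $C$. Stationarity and Theorem~\ref{thm:response} give
\[
\sum_{n\ge0}\E\bigl\|x_0^{[-n-1]}-x_0^{[-n]}\bigr\|_1=\E\sum_{n\ge0}\bigl\|x_n^{[-1]}-x_n^{[0]}\bigr\|_1\le C .
\]
So $x_t^F=\lim_nx_t^{[-n]}$ exists almost surely and in mean. The update is continuous on $\X$, so $x^F$ is a trajectory. It is a shift-equivariant function of the input, hence a stationary trajectory, and its support lies in $F$. Also,
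\[
\E\|\bar x_t-x_t^F\|_1=\E\|x_0^{[-t]}-x_0^F\|_1\to0 .
\]
Write $r^F$ for the rates of $x^F$. For $(i,j)\in F$, this convergence and \eqref{eq:product} give $t^{-1}\E\log\bar x_{ij,t}\to r^F_{ij}$. Since $\bar x_{ij,t}\le1$, we get $r^F_{ij}\le0$.

\emph{Attraction and uniqueness.} Let $x^\circ$ be any stationary equilibrium on $F$, with support $G$. Fix $\epsilon>0$ and a horizon $T$. Let $z_0$ equal $x_0^\circ$ on $G$, equal $e^{-\epsilon T}$ on $F\setminus G$, and vanish elsewhere. Apply Lemma~\ref{lem:shadow} to $x^\circ$ with $a=0$. Since $r\le0$ on $F$, the ergodic theorem gives $e_T\le e^{-\epsilon T/2}$ for all large $T$, almost surely. So the trajectory $x'$ that starts from $0\star z_0$ satisfies $\sum_{t=0}^T\|x_t'-x_t^\circ\|_1=o(1)$.

By Lemma~\ref{lem:gauge}, $x_0'$ is a tilt of $\bar x_0$ of size at most $2N\epsilon T+\bigO(1)$. Theorem~\ref{thm:response} now yields
\[
\limsup_T\frac1T\sum_{t=0}^T\|\bar x_t-x_t^\circ\|_1\le C\epsilon .
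\]
As $\epsilon$ is arbitrary, the limit is zero. This applies both to $x^\circ$ and to $x^F$. Stationarity and bounded convergence then give $\E\|x_0^\circ-x_0^F\|_1=0$. This proves (a) and (b).

\emph{Continuity.} Replacing $v_t$ by $v_t'$ in one update changes the logarithm of each positive entry by at most $4\|\log v_t-\log v_t'\|$. By Lemma~\ref{lem:gauge}, this is a tilt of size at most $8N\|\log v_t-\log v_t'\|$. Apply Theorem~\ref{thm:response} to the two runs from $\bar x_0$, divide by $T$, take expectations and use (b).
\end{proof}

\subsection{Existence}
\begin{proposition}\label{prop:exist}
Let Assumption~\ref{as:ergodic} hold, and suppose that $\mu$ has no zero cycle sum within a graph $H$. Then there is a stationary equilibrium on $H$. For every such equilibrium, the tight pairs in $H$ form a forest $F$, and the equilibrium equals $x^F$.
\end{proposition}

\begin{proof}
On tight pairs, $\mu_{ij}=\log\hat p_j-\log\hat\beta_i$, so a cycle of tight pairs has cycle sum zero. The tight pairs in $H$ contain the support, and they therefore form a forest $F$. The equilibrium is a stationary equilibrium on $F$, so it is $x^F$.

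For existence, consider the inputs $\hat v e^{\theta\varepsilon_t}$ with $\theta\in[0,1]$. They all take values in $[\underline v,\overline v]$ and have the same $\mu$. Let $\Theta$ be the set of $\theta$ for which there is a stationary equilibrium on $H$. By the first paragraph,
\[
\Theta=\bigcup_{\text{forests }F\subseteq H}\{\theta:\ r^F_{ij}(\theta)\le0\text{ for all }(i,j)\in H\}.
\]
Each $r^F$ is continuous in $\theta$ by Proposition~\ref{prop:forest}(c), so $\Theta$ is closed. It contains $0$, because a static equilibrium for the values $\hat v\one_H$ is a constant stationary equilibrium on $H$.

Let $\theta\in\Theta$, and let $F$ be the forest of tight pairs in $H$ of an equilibrium. On $H\setminus F$ we have $r^F(\theta)<0$, and this persists near $\theta$. On $F$ we have $r^F\le0$ for \emph{every} parameter, by Proposition~\ref{prop:forest}(a). So $x^F$ remains a stationary equilibrium on $H$ near $\theta$. Thus $\Theta$ is also open in $[0,1]$, and $1\in\Theta$.
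\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By Proposition~\ref{prop:exist}, a stationary equilibrium exists, and each one equals $x^F$ for its tight forest $F$. Fix any one of them, and take $(\bar x_t)$ from Proposition~\ref{prop:forest}.

Let $x_0$ be positive. By Lemma~\ref{lem:gauge}, choose $\alpha,\gamma$ with $\alpha_i-\gamma_j=\log(x_{ij,0}/\bar x_{ij,0})$ on $F$. Put $z_{ij,0}=x_{ij,0}e^{\gamma_j-\alpha_i}$. Then $z_0=\bar x_0$ on $F$ and $x_0=\alpha\star z_0$. Apply Lemma~\ref{lem:shadow} to $(\bar x_t)$. By Proposition~\ref{prop:forest}(b) and the ergodic theorem, almost surely $t^{-1}\log z_{ij,t}\to r_{ij}<0$ off $F$. So $\sup_te_t<\infty$, and the mass $m_t=\sum_{(i,j)\notin F}x_{ij,t}$ decays exponentially. The same holds for the bids off $F$, since $b_{ij,t}\le x_{ij,t}$.

Let $\tilde x_t=0\star(x_t\one_F)$, so that $\|\tilde x_t-x_t\|_1=2m_t$. From \eqref{eq:opr},
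\[
\tilde x_t=a_t\star\T_t\tilde x_{t-1},\qquad a_{i,t}=\log\frac{\sum_jv_{ij,t}\tilde x_{ij,t-1}}{\sum_jv_{ij,t}x_{ij,t-1}} .
\]
By \eqref{eq:bounds}, $\|a_t\|\le Cm_{t-1}$ for large $t$. Moreover $\tilde x_0$ is a tilt of $\bar x_0$. Theorem~\ref{thm:response} therefore gives
\begin{equation}\label{eq:summable}
\sum_t\|x_t-\bar x_t\|_1<\infty\quad\text{almost surely}.
\end{equation}
Together with Proposition~\ref{prop:forest}(b) and bounded convergence, this proves (ii). Since (ii) holds for every stationary equilibrium, any two of them agree almost surely. This proves (i).

If $x^\circ$ has support $F$, then $x_0^\circ$ is a tilt of $\bar x_0$. Theorem~\ref{thm:response} and \eqref{eq:summable} then give (iii).

For (iv), let $x^\circ(\theta)$ be the unique equilibrium for the input $\hat ve^{\theta\varepsilon_t}$. By the proof of Proposition~\ref{prop:exist}, near each $\theta$ it equals $x^F(\theta)$ for one forest $F$. By Proposition~\ref{prop:forest}(c), the map $\theta\mapsto x_0^\circ(\theta)\in L^1$ is locally Lipschitz with constant $C\,\E\|\varepsilon_0\|$. It is then Lipschitz on $[0,1]$ with the same constant, and $x^\circ(0)=x^*$. \qed

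\subsection{Proof of Theorem~\ref{thm:structure}}
(i) The mean bids exhaust the budgets. They are supported on tight pairs, which maximize $\hat v_{ij}/\hat p_j$ for each buyer. At prices $\hat p$ they buy $\E p^\circ_{j,0}/\hat p_j$ units of item $j$, and this is at least one by Jensen's inequality. For the two inequalities, divide the bounds of Theorem~\ref{thm:onesided} by $T$. Then use $D_T=o(T)$ and Theorem~\ref{thm:main}(ii).

(ii) By Theorem~\ref{thm:main}(ii), the limit is $\kappa=\E\Phi(b_0^\circ)-\Phi(b^*)$. Dividing \eqref{eq:source} by $T$ and using Theorem~\ref{thm:main}(iv) gives
\[
\kappa\le\E\langle\varepsilon_0,b_0^\circ-b^*\rangle\le\sigma\,\E\|b_0^\circ-b^*\|_1\le C\sigma^2 .
\]
For the lower bound, let $r^*_{ij}=\log(\hat v_{ij}\beta^*_i/p_j^*)$. Direct substitution gives
\[
\Phi(b)-\Phi(b^*)=\sum_jp_j\log\frac{p_j}{p_j^*}+\sum_{i,j}b_{ij}|r^*_{ij}| .
\]
A matrix is a linear function of its row sums, its column sums and its entries off the forest $\{r^*=0\}$. Pinsker's inequality therefore yields $\Phi(b)-\Phi(b^*)\ge c_1\|b-b^*\|_1^2$ for some $c_1>0$.

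Suppose that $x^*_{ij},x^*_{il}>0$. By \eqref{eq:opr},
\[
b^\circ_{ij,1}x^\circ_{il,0}v_{il,1}-b^\circ_{il,1}x^\circ_{ij,0}v_{ij,1}=0 .
\]
If $b_1^\circ$ and $x_0^\circ$ are replaced by $b^*$ and $x^*$, the left side becomes $x^*_{ij}x^*_{il}\beta_i^*\hat v_{ij}\hat v_{il}(e^{\varepsilon_{il,1}}-e^{\varepsilon_{ij,1}})$. Prices are bounded below, so it follows that
\[
|\varepsilon_{ij,1}-\varepsilon_{il,1}|\le c_2\bigl(\|b_1^\circ-b^*\|_1+\|b_0^\circ-b^*\|_1\bigr)
\]
for a constant $c_2$. Squaring and taking expectations gives $\nu^2\le4c_2^2\kappa/c_1$.

(iii) If $\nu=0$, each buyer's shock is a common factor on her equilibrium bundle. Then $x^*$ is a stationary trajectory with bids $b^*$ and $\hat\beta=\beta^*$. So it is the stationary equilibrium, and $p_t\to p^*$ in probability.

Conversely, suppose that $p_t$ converges in probability. Then $p_1^\circ=p_0^\circ$ almost surely, and $p^\circ$ is deterministic by ergodicity. Bids on a forest are determined by budgets and prices, so $b^\circ$ is deterministic too. By (i), $b^\circ=b^*$. Hence $\kappa=0$, and (ii) gives $\nu=0$. \qed

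\section{Proofs in Section~\ref{sec:ties}}\label{app:ties}
\subsection{Proof of Lemma~\ref{lem:select}}
Let $H=H(\eta)$ and fix $A$ in the chamber. On $H$, the matrix $\mu$ is a row term plus a column term. So $\mu+\epsilon A$ has no zero cycle sum within $H$ for $0<\epsilon\le1$. Apply Proposition~\ref{prop:exist} to the inputs $v_te^{\epsilon A}$, which obey common value bounds. We obtain a forest $F$ whose rates are zero on $F$ and negative on $H\setminus F$. Dividing these rates by $\epsilon$ shows that $A$ selects $F$ in $H$.

One forest $F$ occurs along a sequence $\epsilon\to0$. By Proposition~\ref{prop:forest}(c), $r^F\le0$ on $H$ for the original input. So $x^F$ is a stationary equilibrium on $H$. Let $G\subseteq F$ be its support. By Lemma~\ref{lem:gauge}, a small change of $\alpha,\gamma$ makes $A_{ij}+\alpha_i-\gamma_j$ negative on $F\setminus G$ and keeps it zero on $G$. Hence $A$ selects $G$.

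Selection is a system of difference constraints. By the standard cycle criterion for such systems, it is feasible exactly when every cycle of $H$ whose negatively counted edges all lie in $G$ has a negative cycle sum. This condition depends only on the chamber. \qed

\subsection{Proof of Theorem~\ref{thm:ties}}
We build a sequence that follows a stationary equilibrium on blocks slightly longer than $\sqrt T$, at the cost of a tilt of size $\bigO(\sqrt T)$ per block. Theorem~\ref{thm:response} then forces the true trajectory to follow it.

\paragraph{Step 1: good blocks.}
For each of the finitely many processes $x^\circ=x^{H,A}$, with support $G$, put $\zeta_t=(\log v_t,\log\beta_t^\circ,\log p_t^\circ,f(v_t,x^\circ_{t-1}))$. Let $\Delta_{\tau,L}$ be the maximum over these processes of
\[
\max_{(i,j)\in G}|\log x^\circ_{ij,\tau}|+\max_{n\le L}\Bigl\|\sum_{t=\tau+1}^{\tau+n}(\zeta_t-\E\zeta_t)\Bigr\| .
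\]
The ergodic theorem gives $\Delta_{0,L}/L\to0$. So $\Delta_{0,\lceil R\sqrt T\rceil}/\sqrt T\to0$ for every fixed $R$. By a diagonal argument, there are integers $L=L_T$ and numbers $\epsilon_T\to0$ with
\[
L/\sqrt T\to\infty,\qquad L/T\to0,\qquad\mathbb P(\Delta_{0,L}>\epsilon_T\sqrt T)\to0 .
\]
For a multiple $\tau$ of $L$, call the block $[\tau,\tau+L]$ \emph{good} if $\Delta_{\tau,L}\le\epsilon_T\sqrt T$. By stationarity, the fraction of bad blocks in $[0,T]$ tends to zero in probability.

By Skorokhod's representation theorem, we may place one copy of the input for each $T$ on a common space so that $T^{-1/2}S_{\lfloor sT\rfloor}\to W_s$ uniformly, almost surely. The values outside $[1,T]$ are drawn from their conditional law. Every subsequence has a further subsequence along which the fraction of bad blocks tends to zero almost surely, and we work along it. Almost surely, $W_s$ is tie-free for almost every $s$. Fix an outcome with all these properties. The rest of the proof is deterministic.

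\paragraph{Step 2: local tracking.}
Fix $s\in(0,1)$ with $W_s$ tie-free, and fix an admissible $\eta$. Put $H=H(\eta)$, $x^\circ=x^{H,W_s}$, $\lambda=\lambda(H,W_s)$ and $t_0=\lfloor sT\rfloor$. Let $G$ and $r$ be the support and the rates of $x^\circ$. Let $K_t$ be the kernel in \eqref{eq:product}.

Consider any trajectory $x_t'=y_t'\star K_t$, $t\ge t_0$, with $y'_t=y'_{t-1}+\log\beta'_t$, such that $x'_{t_0}\in\X$ and $y'_{t_0}=sT\eta+o(T)$. We claim that, for every sufficiently small fixed $h>0$,
\begin{equation}\label{eq:track}
\sum_{t_0\le t\le(s+h)T}\|x_t'-x_t^\circ\|_1=o(T).
\end{equation}

Put $\ell_\tau=sT\eta+(\tau-sT)\lambda$ and $g_{ij}=\mu_{ij}+\eta_i-\max_k(\mu_{kj}+\eta_k)$. Up to a term that depends only on $j$ and $\tau$, the quantity $\log K_{ij,\tau}+\ell_{i,\tau}$ equals
\[
\bigl[sTg_{ij}+(\tau-sT)r_{ij}\bigr]+\bigl[S_{ij,\tau}+\log x_{ij,0}\bigr].
\]
Let $\tau\in[sT,(s+h)T]$ start a good block. Below, $c>0$ is a small constant independent of $\tau$ and $T$. The first bracket is zero on $G$ and nonpositive on $H$. For small $h$, it is at most $-cT$ off $H$.

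The second bracket differs from $\sqrt T\,W_{ij,s}$ by at most $(\omega(h)+o(1))\sqrt T$, where $\omega$ is the modulus of continuity of $W$. Take the vectors $\alpha,\gamma$ by which $W_s$ selects $G$, multiply them by $\sqrt T$, and correct them on $G$ by Lemma~\ref{lem:gauge}. For small $h$ and large $T$, this gives $\alpha^\tau,\gamma^\tau=\bigO(\sqrt T)$ such that
\[
S_{ij,\tau}+\log x_{ij,0}+\alpha_i^\tau-\gamma_j^\tau\quad
\begin{cases}=\log x^\circ_{ij,\tau}&\text{on }G,\\ \le-c\sqrt T&\text{on }H\setminus G.\end{cases}
\]
Here we used $|\log x^\circ_{ij,\tau}|\le\epsilon_T\sqrt T$ on $G$. Thus $(\ell_\tau+\alpha^\tau)\star K_\tau=0\star z_\tau$, where $z_\tau$ equals $x_\tau^\circ$ on $G$, is at most $e^{-c\sqrt T}$ on $H\setminus G$, and is at most $e^{-cT/2}$ off $H$.

Apply Lemma~\ref{lem:shadow} to $x^\circ$ from time $\tau$. During the block, $\log z_{ij,t}$ increases by at most $3\epsilon_T\sqrt T$ on $H$, and by $\bigO(L)=o(T)$ off $H$. So the trajectory started at $\ell_\tau+\alpha^\tau$ stays within $e^{-c\sqrt T/2}$ of $x^\circ$ throughout the block. Since the block is good, its $y$-coordinate ends at $\ell_{\tau+L}+\bigO(\sqrt T)$.

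Now start from $y'_{t_0}$ and run the dynamics, but reset the $y$-coordinate to $\ell_\tau+\alpha^\tau$ at the start of each of these good blocks. Each reset is a tilt. Only $o(T)$ periods lie outside these blocks. In those periods the allocation is in $\X$, so $y$ moves by $\bigO(1)$ per period. The total size of the resets is therefore
\[
o(T)+\bigO(\sqrt T\cdot T/L)=o(T).
\]
The reset sequence has total distance $o(T)$ from $x^\circ$ by construction, and total distance $o(T)$ from $x'$ by Theorem~\ref{thm:response}. This proves \eqref{eq:track}. Summing over good blocks, we also obtain
\begin{equation}\label{eq:increments}
y'_{\lfloor(s+h)T\rfloor}=T(s\eta+h\lambda)+o(T),\qquad\sum_{t_0<t\le(s+h)T}f(v_t,x'_{t-1})=hT\bar f(H,W_s)+o(T).
\end{equation}

\paragraph{Step 3: limit paths.}
For the true trajectory, the increments of $y_t$ and the values of $f$ are bounded. By the Arzel\`a--Ascoli theorem, every subsequence of the paths
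\[
s\mapsto\frac1T\Bigl(y_{\lfloor sT\rfloor},\ \sum_{2\le t\le sT}f(v_t,x_{t-1})\Bigr)
\]
has a further subsequence with a uniform Lipschitz limit $(Y,Z)$, and $(Y,Z)$ vanishes at zero.

Each buyer holds at least $\underline B/M$ of some item at every time $t\ge1$. On the other hand,
\[
\log x_{ij,t}\le\log K_{ij,t}+y_{i,t}-\max_k(\log K_{kj,t}+y_{k,t}).
\]
Taking $t=\lfloor sT\rfloor$ and dividing by $T$ shows that $Y(s)/s$ is admissible for $s>0$. Apply \eqref{eq:increments} with $\eta=Y(s)/s$. For almost every $s$, the right derivatives of $Y$ and $Z$ are $\lambda(H(\eta),W_s)$ and $\bar f(H(\eta),W_s)$. So $Y$ solves \eqref{eq:ode}, and $Z(1)$ is the integral in the theorem.

\paragraph{Step 4: uniqueness.}
Let $Y^1,Y^2$ be two solutions. Take $s\in(0,1)$ at which $W_s$ is tie-free and both paths satisfy \eqref{eq:ode}. For $n=1,2$, start a trajectory at time $t_0-1$ with $y$-coordinate $TY^n(s)$. By admissibility, each buyer holds a share of at least $e^{-\bigO(\sqrt T)}$ of some item. So the first update moves $y$ by $\bigO(\sqrt T)$, and Step 2 applies with $\eta=Y^n(s)/s$. Equation \eqref{eq:increments} and the last inequality of Theorem~\ref{thm:response} give, for small $h>0$,
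\[
\bigl\|Y^1(s)-Y^2(s)+h\,(Y^1-Y^2)'(s)\bigr\|\le\|Y^1(s)-Y^2(s)\| .
\]
The Lipschitz function $\|Y^1-Y^2\|$ therefore has nonpositive derivative almost everywhere. It vanishes at zero, so $Y^1=Y^2$.

All the limits in Step 3 thus coincide. The time average converges almost surely along the subsequence of Step 1, to a limit that depends only on $W$. Hence the full sequence converges in probability on the common space, and in law for the original input. \qed

\subsection{Proof of Corollary~\ref{cor:arcsine}}
Every admissible $\eta$ has $H(\eta)=\mathcal N\times\mathcal M$. A permutation matrix is a constant trajectory with $p_{j,t}=1/N$ and $\hat\beta_i=1/N$. All its rates are zero, so it is a stationary equilibrium. For tie-free $A$, the maximum-weight perfect matching is unique, and $A$ selects it by the cycle criterion in the proof of Lemma~\ref{lem:select}. We may therefore take $x^{H,A}=\Pi(A)$ and $f(v,x)=x$ in Theorem~\ref{thm:ties}.

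For $N=2$, the entry $\Pi(W_s)_{11}$ is the indicator that $W_{11,s}+W_{22,s}-W_{12,s}-W_{21,s}>0$. This cycle sum is a nondegenerate scalar Brownian motion, and L\'evy's arcsine law gives the distribution of the time it spends above zero. \qed

\section{Supplementary Lemmas}\label{app:supp}
The first lemma follows the approach of \cite{HT}.

\begin{lemma}\label{lem:avg}
Let $P_t$, $t\ge1$, be row-stochastic $N\times N$ matrices with $P_{ii,t}\ge\delta>0$ and $P_{ik,t}\le\Lambda P_{ki,t}$, where $\Lambda\ge1$. If $\xi_{t+1}=P_t\xi_t$, then
\[
\sum_{t\ge1}\sum_{i,k}P_{ik,t}|\xi_{i,t}-\xi_{k,t}|\le2(4\Lambda/\delta)^N\|\xi_1\| .
\]
\end{lemma}

\begin{proof}
Let $\Sigma_m(\xi)$ be the sum of the $m$ largest entries of $\xi$. Put $q=\delta/(4\Lambda)\le\frac14$ and $V=\sum_{m=1}^Nq^m\Sigma_m$. Since $|V(\xi_t)|\le\|\xi_t\|\le\|\xi_1\|$, it suffices to prove, for each such matrix $P$, that
\begin{equation}\label{eq:drop}
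V(\xi)-V(P\xi)\ge q^N\sum_{i,k}P_{ik}|\xi_i-\xi_k| .
\end{equation}

First let $\xi=\one_U$, where $|U|=n$ and $0<n<N$. For $i\in U$, put $d_i=\sum_{k\notin U}P_{ik}$, and let $d=\sum_{i\in U}d_i$. The entries of $P\xi$ are $1-d_i$ on $U$. Off $U$, they are each at most $1-\delta$ and total at most $\Lambda d$. For any set $U'$ of size $n$,
\[
n-\sum_{i\in U'}(P\xi)_i\ge\sum_{i\in U\cap U'}d_i+\delta\,|U\setminus U'|\ge\delta d .
\]
So $\Sigma_n$ decreases by at least $\delta d$. For $m<n$, $\Sigma_m$ does not increase. For $m>n$, it increases by at most $\Lambda d$. Hence
\[
V(\xi)-V(P\xi)\ge q^nd\,(\delta-2\Lambda q)=q^{n+1}\cdot2\Lambda d .
\]
The sum in \eqref{eq:drop} is at most $(1+\Lambda)d\le2\Lambda d$. This proves \eqref{eq:drop} for indicators.

Adding a constant to $\xi$ changes neither side of \eqref{eq:drop}. So assume $\min_i\xi_i=0$, and write $\xi=\int_0^\infty\one_{U_h}\,dh$ with $U_h=\{i:\xi_i>h\}$. Both $V(\xi)$ and the right side of \eqref{eq:drop} equal the integrals of their values at $\one_{U_h}$. Since $V$ is sublinear, $V(P\xi)\le\int_0^\infty V(P\one_{U_h})\,dh$. Integrating the indicator case proves \eqref{eq:drop}.
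\end{proof}

\begin{lemma}\label{lem:gauge}
Let $F$ be a forest and $g\in\R^F$. There are $\alpha,\gamma$ with $\alpha_i-\gamma_j=g_{ij}$ on $F$ and $\|\alpha\|,\|\gamma\|\le2N\|g\|$. In particular, two allocations $x,x'$ with support $F$ satisfy $x'=\alpha\star x$ with $\|\alpha\|\le2N\max_F|\log(x'_{ij}/x_{ij})|$.
\end{lemma}

\begin{proof}
Set $\alpha_i=0$ at one buyer in each component and solve outward. Every path has at most $2N$ edges. For the second statement, take $g=\log(x'/x)$ and use that the columns of $x'$ sum to one.
\end{proof}

\begin{lemma}\label{lem:shadow}
Let $(x_t)$ be a trajectory with $x_0\in\X$ and support $G$. Let $z_0\ge0$ agree with $x_0$ on $G$, and define
\[
z_{ij,t}=z_{ij,t-1}\frac{v_{ij,t}\beta_{i,t}}{p_{j,t}},\qquad e_t=\sum_{\tau=0}^t\sum_{(i,j)\notin G}z_{ij,\tau}.
\]
Then $z_t=x_t$ on $G$, and the trajectory $(x_t')$ that starts from $a\star z_0$ satisfies
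\[
|\log(x'_{ij,t}/z_{ij,t})|\le2\|a\|+Ce_t\quad\text{on the support of }z_0 .
\]
\end{lemma}

\begin{proof}
The first statement is \eqref{eq:product}. Put $a_t=a+\sum_{\tau=1}^t(\log\beta'_\tau-\log\beta_\tau)$ and $m_t=\sum_{(i,j)\notin G}z_{ij,t}$. By \eqref{eq:product}, $x_t'=a_t\star z_t$. Thus $x'_{ij,t}=z_{ij,t}e^{a_{i,t}-c_{j,t}}$, where
\[
e^{c_{j,t}}=\sum_iz_{ij,t}e^{a_{i,t}},\qquad\text{and, by \eqref{eq:opr},}\qquad e^{-a_{i,t+1}}=\sum_j\frac{v_{ij,t+1}z_{ij,t}}{w_{i,t+1}}\,e^{-c_{j,t}} .
\]
The weights in the first sum total between $1$ and $1+m_t$. By \eqref{eq:bounds}, those in the second total between $1$ and $1+\rho m_t/\underline B$. Hence $\|c_t\|\le\|a_t\|+m_t$ and $\|a_{t+1}\|\le\|c_t\|+\rho m_t/\underline B$. Iterating these two inequalities proves the claim.
\end{proof}

\end{document}
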